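# A Short Proof of the Spectral Norm Rate for Sparse Covariance Estimation with Eigenvalue Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the main theorem of Liu, Wang and Zhao (2014), which bounds the expected spectral norm error of their sparse and positive definite covariance estimator. Soft-thresholding is homogeneous, so the sample standard deviations can be absorbed into the threshold. A single row-sum inequality then bounds the error and shows that the eigenvalue constraint is satisfied, and a single exponential moment gives the expectation. The proof uses no thresholding theorem, no concentration inequality for sample correlations and no perturbation expansion. All constants are explicit.

**Keywords and phrases:** sparse covariance matrix, soft-thresholding, eigenvalue constraint, spectral norm risk.

## 1. Introduction

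We consider the estimation of a sparse covariance matrix $\Sigma^*_{\rm cov}$ from $n$ independent copies of a random vector $\boldsymbol X=(X_1,\dots,X_d)^T$, where $d>n\ge2$.

Thresholding is the standard approach to this problem. Bickel and Levina (2008) and El Karoui (2008) proved its consistency in spectral norm, and Rothman et al. (2009) treated general thresholding rules. Cai and Liu (2011) analyzed entry-dependent thresholds, and Cai and Zhou (2012) determined the minimax rate. Because a thresholded matrix can be indefinite, Xue et al. (2012) and Liu et al. (2014) added a constraint on the smallest eigenvalue. The latter estimator, called EC2, is computed on the correlation scale and then multiplied by the sample standard deviations. Its main guarantee, Theorem 4.2 of Liu et al. (2014), is

$$\mathbb E\big\|\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}\big\|_2\le c_1M_d\Big(\frac{\log d}{n}\Big)^{\frac{1-q}2},\tag{1.1}$$

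where $M_d$ measures the $\ell_q$ sparsity of the rows of the correlation matrix.

In this paper we prove (1.1) from first principles in about a page. We keep one idea of Liu et al. (2014): EC2 equals the soft-thresholding estimator whenever the latter is feasible. Our argument is simpler than theirs in three respects.

(1) They first bound the error of the thresholded correlation matrix, by invoking an unwritten modification of Theorem 1 of Rothman et al. (2009). This requires concentration of sample correlations, which are ratios. We never estimate the correlation error, and we only concentrate averages of independent variables.

(2) They return to the covariance scale through a five-term expansion. This needs a tail bound for the sample standard deviations and a bound on the largest eigenvalue. Our proof has no such step, since one inequality gives both feasibility and the final error.

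(3) They pass from probability to expectation by two Cauchy–Schwarz computations on exceptional events. We integrate one inequality that holds for every sample.

The shortest earlier route we know is their proof with the textbook thresholding bound (Wainwright, 2019, Section 6.5) substituted in (1). That route still needs the concentration of sample correlations, the expansion and the passage to expectation.

Our ingredients are known. The equivalence between thresholding correlations and thresholding covariances at entry-dependent levels appears in Fan et al. (2013) and Fan et al. (2016, Section 2.2). The row-sum method goes back to Bickel and Levina (2008). The scalar facts about soft-thresholding are standard (Cai and Liu, 2011), and the moment calculation is the usual one behind Bernstein's inequality. Our contribution is to run the whole analysis, including the eigenvalue constraint, through that equivalence.

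As printed, the theorem of Liu et al. (2014) leaves two normalizations implicit. The constants must depend on the sub-Gaussian constant of the *standardized* variables, and $M_d$ must not be vanishingly small ($M_d\ge1$ suffices). We make both explicit and show that the statement is false without either.

Section 2 recalls the estimator, and Section 3 rewrites its error. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices. The proof of (1.1) consists of Section 3 and Appendices A and B.

## 2. Notation and Background

For a symmetric matrix $\mathbf A$, let $\Lambda_{\min}(\mathbf A)$ be its smallest eigenvalue, and let $\|\mathbf A\|_2$ and $\|\mathbf A\|_{\sf F}$ be its spectral and Frobenius norms. Put $\|\mathbf A\|_1=\max_j\sum_k|\mathbf A_{jk}|$, so that $\|\mathbf A\|_2\le\|\mathbf A\|_1$. We write $\mathbf A\succeq\mathbf B$ when $\mathbf A-\mathbf B$ is positive semidefinite, and $\mathbb P_n$ for the average over the sample. Throughout, $0^0:=0$ and

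$$r:=\sqrt{(\log d)/n}.$$

### 2.1. *Covariance and Correlation*

Let $\boldsymbol\Theta^*={\rm diag}(\theta_1^*,\dots,\theta_d^*)$ contain the standard deviations, all positive. Then $\Sigma^*_{\rm cov}=\boldsymbol\Theta^*\Sigma^*\boldsymbol\Theta^*$, where $\Sigma^*$ is the correlation matrix. The sample versions of $\boldsymbol\Theta^*$ and $\Sigma^*$ are $\widehat{\boldsymbol\Theta}$ and $\mathbf S$. They are centered at the sample mean and use the divisor $n$; Remark 4.3 covers $n-1$. If a sample variance vanishes, the corresponding row and column of $\mathbf S$ are taken from the identity matrix.

### 2.2. *Soft-thresholding and EC2*

Let $s(z;t)={\rm sign}(z)(|z|-t)_+$, which is the point of $[z-t,z+t]$ closest to zero. The strictly convex function

$$F(\Sigma)=\tfrac12\|\mathbf S-\Sigma\|_{\sf F}^2+\lambda\sum_{j\ne k}|\Sigma_{jk}|$$

is minimized by the matrix $\widehat\Sigma^{\rm STO}$ with unit diagonal and off-diagonal entries $s(\mathbf S_{jk};\lambda)$. For $0<\tau\le1$, the EC2 estimators are

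$$\widehat\Sigma^{\rm EC2}=\mathop{\rm argmin}_{\Sigma_{jj}=1,\ \Sigma\succeq\tau\mathbf I}F(\Sigma),\qquad\widehat\Sigma^{\rm EC2}_{\rm cov}=\widehat{\boldsymbol\Theta}\,\widehat\Sigma^{\rm EC2}\,\widehat{\boldsymbol\Theta}.$$

In particular, $\widehat\Sigma^{\rm EC2}=\widehat\Sigma^{\rm STO}$ whenever $\widehat\Sigma^{\rm STO}\succeq\tau\mathbf I$.

## 3. Absorbing the Scale into the Threshold

Let $Y_j=(X_j-\mathbb EX_j)/\theta_j^*$. Let $\mathbf C$ be the sample covariance matrix of these variables, and set

$$\mathbf D={\rm diag}\big(\sqrt{\mathbf C_{11}},\dots,\sqrt{\mathbf C_{dd}}\big).$$

Then $\mathbf C=\mathbf D\mathbf S\mathbf D$ and $\widehat{\boldsymbol\Theta}=\boldsymbol\Theta^*\mathbf D$, so

$$\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}=\boldsymbol\Theta^*\big(\mathbf D\widehat\Sigma^{\rm EC2}\mathbf D-\Sigma^*\big)\boldsymbol\Theta^*.\tag{3.1}$$

The outer factors are deterministic. The random factors $\mathbf D$ can be moved into the threshold, because $a\,s(z;t)=s(az;at)$ for $a\ge0$. Indeed, $\mathbf T:=\mathbf D\widehat\Sigma^{\rm STO}\mathbf D$ has entries

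$$\mathbf T_{jj}=\mathbf C_{jj},\qquad\mathbf T_{jk}=s(\mathbf C_{jk};t_{jk})\ \ (j\ne k),\qquad t_{jk}:=\lambda\sqrt{\mathbf C_{jj}\mathbf C_{kk}}.\tag{3.2}$$

A threshold only has to be correct up to a constant factor. This is why no expansion in $\mathbf D-\mathbf I$ will be needed.

One statistic controls the sample means, variances and covariances together. Put $Y_0=1$ and

$$W:=\max_{0\le j\le k\le d}\big|\mathbb P_n(Y_jY_k)-\mathbb E(Y_jY_k)\big|.$$

Since $\mathbf C_{jk}=\mathbb P_n(Y_jY_k)-(\mathbb P_nY_j)(\mathbb P_nY_k)$, we have, for $1\le j,k\le d$,

$$|\mathbf C_{jk}-\Sigma^*_{jk}|\le W+W^2,\qquad\mathbf C_{jj}\le1+W.\tag{3.3}$$

## 4. Statistical Properties

For $0\le q<1$, the class $\mathcal U(\kappa,q,M_d,\delta_{\min})$ of Liu et al. (2014) consists of the covariance matrices that satisfy

$$\max_j(\theta_j^*)^2\le\kappa,\qquad\max_j\sum_{k\ne j}|\Sigma^*_{jk}|^q\le M_d,\qquad\Lambda_{\min}(\Sigma^*)\ge\delta_{\min}.$$

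We use two assumptions.

(A1) $\mathbb E\exp(tY_j)\le\exp(K^2t^2/2)$ for all real $t$ and all $1\le j\le d$.

(A2) $\Sigma^*_{\rm cov}\in\mathcal U(\kappa,q,M_d,\delta_{\min})$, where $\delta_{\min}>0$.

Each $Y_j$ with $j\ge1$ has unit variance, so $K\ge1$ and $\delta_{\min}\le1$. Liu et al. (2014) state (A1) for $X_j-\mathbb EX_j$, with a constant that we call $K_0$. Their condition implies ours with $K=K_0/\min_j\theta_j^*$, so we exclude no distribution. Their asymptotic assumption (A3), that $M_d^{2/(1-q)}r^2\to0$, is not needed.

### 4.1. *Upper Bounds*

We prove a finite-sample statement in which the same quantity appears in the hypothesis and in the conclusion. It also covers the stronger norm $\|\cdot\|_1$.

**Theorem 4.1.** *Assume (A1), (A2) and $d>n$. Suppose that $\lambda\ge144K^2r$ and*

$$\varepsilon:=\lambda+M_d(2\lambda)^{1-q}\le\delta_{\min}-\tau.$$

*Then $\mathbb P\big(\widehat\Sigma^{\rm EC2}=\widehat\Sigma^{\rm STO}\big)\ge1-d^{-5}$, and*

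$$\mathbb E\big\|\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}\big\|_2\le\mathbb E\big\|\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}\big\|_1\le\kappa\varepsilon.$$

*Proof.* See Appendix A. □

The main theorem of Liu et al. (2014) is a special case.

**Theorem 4.2.** *Let $c_0=144K^2$ and $c_1=3c_0\max\{1,\kappa\}$. Take $\lambda=c_0\sqrt{(\log d)/n}$ and $\tau\le\delta_{\min}/2$. Suppose that $M_d\ge1$, or more generally that $M_d\ge r^q$. If*

$$d>n\ge\Big(\frac{2c_1M_d}{\delta_{\min}}\Big)^{\frac2{1-q}}\log d,$$

*then, with the supremum taken over all distributions satisfying (A1) and (A2),*

$$\sup\ \mathbb E\big\|\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}\big\|_2\le c_1M_d\Big(\frac{\log d}n\Big)^{\frac{1-q}2}.$$

*Proof.* See Appendix B. □

**Remark 4.3.** The divisor $n-1$ multiplies the estimator by $n/(n-1)$. Since $\|\Sigma^*_{\rm cov}\|_1\le\kappa(1+M_d)$, the bound of Theorem 4.1 then becomes $2\kappa\varepsilon+\kappa(1+M_d)/(n-1)\le3\kappa\varepsilon$. Theorem 4.2 therefore holds with $c_1$ tripled.

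### 4.2. *Sharpness*

The results of this subsection are not used in proving (1.1). The first shows that the dependence on $K$ cannot be replaced by dependence on $K_0$.

**Proposition 4.4.** *There are distributions with $d=n+1$ and $K_0=\kappa=M_d=\delta_{\min}=1$ such that, for every fixed $c_0>0$, with $\lambda=c_0r$ and any $\tau\le1/2$,*

$$\liminf_{n\to\infty}\mathbb E\big\|\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}\big\|_2\ge\frac1{2e}.$$

*Proof.* See Appendix C. □

**Remark 4.5.** A lower bound on $M_d$ is also necessary. For $M_d=0$, (1.1) would say that variances are estimated without error. More precisely, under $N(0,\mathbf I)$ the diagonal entries of the estimator are $d$ independent $\chi^2_{n-1}/n$ variables. Their largest deviation from $1$ has order $r$ when $r\le1$, so (1.1) forces $M_d\ge ar^q$ for some constant $a>0$. For every such $a$, Appendix B proves (1.1) with $c_1=(2+1/a)c_0\max\{1,\kappa\}$.

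Liu et al. (2014) also state that (1.1) is the exact order of the worst-case risk of EC2, by appeal to the minimax bound of Cai and Zhou (2012). We do not reprove that bound, which concerns all estimators. For EC2 itself, the matching lower bound follows directly from (3.2).

**Proposition 4.6.** *Under the conditions of Theorem 4.2, suppose that $\delta_{\min}\le1-r$. Then some Gaussian distribution satisfying (A1) and (A2) has*

$$\mathbb E\big\|\widehat\Sigma^{\rm EC2}_{\rm cov}-\Sigma^*_{\rm cov}\big\|_2\ge\frac\kappa4M_d\Big(\frac{\log d}n\Big)^{\frac{1-q}2}.$$

*Proof.* See Appendix D. □

## 5. Conclusions

The risk bound for EC2 follows from one deterministic inequality and one exponential moment. Once the sample standard deviations are treated as part of the threshold, the correlation estimate and its rescaling need no separate analysis. The same argument gives explicit constants and a bound in the maximum row-sum norm.

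## Appendix A: Proof of Theorem 4.1

*Proof.* The hypotheses give $r\le\lambda\le1$ and $d\ge3$. Put

$$L:=\big\|\mathbf D\widehat\Sigma^{\rm EC2}\mathbf D-\Sigma^*\big\|_1,\qquad\xi:=\frac W{4K^2r},$$

so that $W\le\lambda\xi/36$. By (3.1), the risk bound follows once we show $\mathbb EL\le\varepsilon$.

**Step 1. If $\xi\le9$, then $\widehat\Sigma^{\rm EC2}=\widehat\Sigma^{\rm STO}$ and $L\le\varepsilon-\lambda/2$.**

Here $W\le\lambda/4$, so (3.3) gives $|\mathbf C_{jk}-\Sigma^*_{jk}|\le\lambda/2$ for all $j,k$. In particular $1/2\le\mathbf C_{jj}\le3/2$, and hence $\lambda/2\le t_{jk}\le3\lambda/2$.

Let $j\ne k$. The interval $[\mathbf C_{jk}-t_{jk},\mathbf C_{jk}+t_{jk}]$ contains $\Sigma^*_{jk}$, and by (3.2) its point closest to zero is $\mathbf T_{jk}$. Thus $\mathbf T_{jk}$ lies between $0$ and $\Sigma^*_{jk}$. It is also within $t_{jk}+\lambda/2\le2\lambda$ of $\Sigma^*_{jk}$. Therefore

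$$|\mathbf T_{jk}-\Sigma^*_{jk}|\le\min\{|\Sigma^*_{jk}|,2\lambda\}\le|\Sigma^*_{jk}|^q(2\lambda)^{1-q}.$$

Summing along a row and adding the diagonal term gives

$$\|\mathbf T-\Sigma^*\|_1\le\lambda/2+M_d(2\lambda)^{1-q}=\varepsilon-\lambda/2.\tag{A.1}$$

The same inequality gives feasibility. Since $\tau\le1$ and $\mathbf C_{jj}\le1+\lambda/2$,

$$\mathbf D\widehat\Sigma^{\rm STO}\mathbf D=\mathbf T\succeq(\delta_{\min}-\varepsilon+\lambda/2)\mathbf I\succeq(\tau+\lambda/2)\mathbf I\succeq\tau\mathbf D^2.$$

As $\mathbf D$ is invertible, $\widehat\Sigma^{\rm STO}\succeq\tau\mathbf I$. So the two estimators coincide, and (A.1) is the claimed bound on $L$.

**Step 2. $\mathbb E\,d^{\,\xi}\le d^4$.**

Let $g\sim N(0,1)$ be independent of $\boldsymbol X$. For $j\ge1$, (A1) gives

$$\mathbb E\,e^{Y_j^2/(4K^2)}=\mathbb E\,e^{gY_j/(\sqrt2K)}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

The bound $\sqrt2$ also holds for $Y_0=1$, because $e^{1/4}<\sqrt2$. Consider the $d(d+3)\le d^3$ centered variables

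$$V=\pm\frac{Y_jY_k-\mathbb E(Y_jY_k)}{4K^2},\qquad0\le j\le k\le d,\quad k\ge1.$$

Each satisfies $|V|\le\frac14+(Y_j^2+Y_k^2)/(8K^2)$, so convexity gives $\mathbb Ee^{|V|}\le e^{1/4}\sqrt2<2$. Since $\mathbb EV=0$ and $r\le1$,

$$\mathbb Ee^{rV}\le1+r^2\sum_{m\ge2}\frac{\mathbb E|V|^m}{m!}\le1+r^2.$$

By independence of the observations, $\mathbb E\exp(nr\,\mathbb P_nV)\le e^{nr^2}=d$. Now $d^{\,\xi}=\max_V\exp(nr\,\mathbb P_nV)$, and bounding the maximum by the sum proves the claim.

**Step 3. Conclusion.**

Markov's inequality gives $\mathbb P(\xi>9)\le d^{-5}$. With Step 1, this proves the first assertion.

The entries of the correlation matrices $\widehat\Sigma^{\rm EC2}$ and $\Sigma^*$ lie in $[-1,1]$. Hence (3.3) gives $L\le d(2+W)$ for every sample. When $\xi>9$, we have $2+W\le2+\xi/36\le3^{\xi-8}\le d^{\,\xi-8}$. Combining this with Step 1, every sample satisfies

$$L\le\varepsilon-\lambda/2+d^{\,\xi-7}.$$

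By Step 2, $\mathbb EL\le\varepsilon-\lambda/2+d^{-3}$. This is at most $\varepsilon$, because $d^{-3}\le n^{-1/2}\le r\le\lambda/2$. □

## Appendix B: Proof of Theorem 4.2

*Proof.* The sample size condition says that $c_1M_dr^{1-q}\le\delta_{\min}/2$. If $M_d\ge1$, this forces $r\le1$ and so $M_d\ge r^q$. In either case $r\le M_dr^{1-q}$, and therefore

$$\varepsilon=c_0r+M_d(2c_0r)^{1-q}\le3c_0M_dr^{1-q}\le\delta_{\min}/2\le\delta_{\min}-\tau.$$

Theorem 4.1 now bounds the risk by $\kappa\varepsilon\le c_1M_dr^{1-q}$. □

## Appendix C: Proof of Proposition 4.4

*Proof.* Let $\boldsymbol X$ be uniform on $\{-1,1\}^d$ with probability $1/n$, and zero otherwise. Then $\mathbb Ee^{tX_j}\le\cosh t\le e^{t^2/2}$ and $\Sigma^*_{\rm cov}=\mathbf I/n$, so the stated parameters are valid.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation is nonzero. Call it $\boldsymbol v$. On this event, $\mathbf S=\boldsymbol v\boldsymbol v^T$ and $\widehat{\boldsymbol\Theta}^2=(n-1)n^{-2}\mathbf I$.

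Changing the signs of coordinates preserves the error, so we may take $\boldsymbol v=(1,\dots,1)^T$. By uniqueness and permutation symmetry, the off-diagonal entries of $\widehat\Sigma^{\rm EC2}$ share one value $\rho$. This value minimizes $\frac12(1-\rho)^2+\lambda|\rho|$ subject to $1-\rho\ge\tau$ and $1+(d-1)\rho\ge\tau$. For large $n$ we have $\lambda\le1/2$, and then $\rho=1-\max\{\lambda,\tau\}\ge1/2$. On this event the error is therefore at least

$$\frac d2\cdot\frac{n-1}{n^2}-\frac1n,$$

which tends to $1/2$. □

## Appendix D: Proof of Proposition 4.6

*Proof.* Put $x=M_dr^{-q}$. The hypotheses give $1\le x\le1/r\le\sqrt n\le d-1$. Let $m=\lfloor(x+1)/2\rfloor$, so that $2m-1\le x\le3m$ and $2m\le d$.

Let $\Sigma^*$ have unit diagonal, entries $r$ for distinct $j,k\le2m$, and zeros elsewhere. Then $(2m-1)r^q\le M_d$ and $\Lambda_{\min}(\Sigma^*)=1-r$. Hence $N(0,\kappa\Sigma^*)$ satisfies (A1) and (A2).

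The event $\xi\le9$ of Appendix A has probability at least $3/4$. On it, EC2 equals the soft-thresholding estimator, and for all $j\ne k$,

$$|\mathbf C_{jk}|\le r+W+W^2\le\frac\lambda{144}+\frac\lambda4+\frac\lambda{16}\le\frac\lambda2\le t_{jk}.$$

By (3.2), the estimator is then diagonal. Its error matrix contains an $m\times m$ block whose entries all equal $-\kappa r$. Its spectral norm is thus at least $\kappa mr\ge\kappa M_dr^{1-q}/3$, and multiplying by $3/4$ gives the claim. □
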